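# Integration of Selections of Fenchel Subdifferentials in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Martínez-Legaz recovered a lower semicontinuous proper convex function $f$ on $\mathbb R^n$ as a limit of Riemann sums of an arbitrary selection $s$ of $\partial f$. We extend his formula to Banach spaces, using exact subgradients at points near the segment of integration. Consider selections with $\|s(y)\|\le\phi(\operatorname{dist}(0,\partial f(y)))$, where $\phi$ is nondecreasing and $\phi(t)\ge t$. In every infinite dimensional Banach space, the formula holds on $\operatorname{dom}f$ for all $f$ and all such $s$ if and only if $\int_1^\infty dt/\phi(t)=+\infty$. In an infinite dimensional Hilbert space, when $\phi(t)-t$ is nondecreasing, the corresponding condition for the closure of $\operatorname{dom}f$ is $\int_1^\infty(\phi(t)-t)t^{-2}dt<+\infty$. We also find the optimal tolerance in the ε-subdifferential version of the formula.

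**Keywords** Convex functions · Fenchel subdifferential · Selections · Rockafellar integration formula · Osgood condition

**Mathematics Subject Classification (2020)** 26B25 · 49J52 · 47H05

## 1 Introduction

A lower semicontinuous (l.s.c.) proper convex function $f$ on a Banach space can be recovered from its subdifferential by Rockafellar's integration formula [13, 14], a supremum over all finite chains in the graph of $\partial f$. Other proofs of integrability appear in [5, 7]. J.E. Martínez-Legaz [10, Theorem 1], building on an argument of P. Kocourek [6], showed that in $\mathbb R^n$ one segment and one subgradient per point are enough. If $s$ is any selection of $\partial f$, $x_0\in\operatorname{ri}\operatorname{dom}f$ and $x\in\operatorname{cl}\operatorname{dom}f$, then

$$f(x)=f(x_0)+\lim_{m\to\infty}\frac1m\Big\langle x-x_0,\sum_{i=0}^{m-1}s(x_{m,i})\Big\rangle,\qquad x_{m,i}:=x_0+\frac im(x-x_0).\tag{1}$$

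In infinite dimensions a segment in $\operatorname{dom}f$ may contain no point of subdifferentiability. The version of (1) given in [10, Theorem 3] therefore uses $\varepsilon_m$-subgradients, with $m\varepsilon_m\to0$.

Several related results use exact subgradients in infinite dimensions. M. Lassonde [8, Theorem 4.3] integrates along segments in Banach spaces, for a class of functions containing the convex ones. His integrand is built from the whole subdifferential at nearby points. J. Benoist and A. Daniilidis [1] restrict Rockafellar's chains to strongly exposed points, for epi-pointed functions on spaces with the Radon–Nikodym property. In Hilbert spaces, H. Brezis [3, Chapter II] showed that the selection of minimal norm determines a maximal monotone operator; see also [11]. For convex functions bounded from below there are determination results that use only the norm of this selection [12, 15].

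In this paper we extend (1) to Banach spaces, keeping exact subgradients, a single valued selection and an ordinary limit. The points $x_{m,i}$ are replaced by nearby nodes, subject to a condition that can be checked from $s$ alone. Not every selection can be integrated in this way, and we determine how far from minimal a selection may be. Suppose that $\|s(y)\|\le\phi(\operatorname{dist}(0,\partial f(y)))$, with $\phi$ nondecreasing and $\phi(t)\ge t$.

- The formula holds on $\operatorname{dom}f$ under the Osgood condition $\int_1^\infty dt/\phi(t)=+\infty$. No growth restriction is needed if $\operatorname{dom}f$ has nonempty relative interior, so (1) is a special case (Theorem 1).
- If the Osgood condition fails, every infinite dimensional Banach space carries a function and a selection for which no choice of nodes works. Rockafellar's formula restricted to that selection fails as well (Theorem 2).
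- In infinite dimensional Hilbert spaces, for $\phi(t)-t$ nondecreasing, the Dini condition $\int_1^\infty(\phi(t)-t)t^{-2}dt<+\infty$ is necessary and sufficient for the sums to recover every $f$ on all of $\operatorname{cl}\operatorname{dom}f$ (Theorems 3 and 4).

Section 2 contains the integration formula, its consequences and the necessity of the Osgood condition. Section 3 treats the closure of the domain. In Section 4 we replace the condition $m\varepsilon_m\to0$ of [10, Theorem 3] by $\varepsilon_m\log m\to0$, and show that this cannot be weakened.

## 2 Integration of Selections on Banach Spaces

In this section and the next, $X$ is a real Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ is l.s.c., proper and convex. We write $\operatorname{ri}\operatorname{dom}f$ for the interior of $\operatorname{dom}f$ relative to its closed affine hull. For $y\in\operatorname{Dom}\partial f$ we set
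$$|\partial f|(y):=\min\{\|y^*\|:y^*\in\partial f(y)\};$$
the minimum exists by weak* compactness.

A *selection* is a mapping $s:D\to X^*$, with $D\subseteq\operatorname{Dom}\partial f$, such that $s(y)\in\partial f(y)$ for all $y\in D$. A *growth function* is a nondecreasing $\phi:[0,+\infty[\,\to[0,+\infty[$ with $\phi(t)\ge t$. We call $s$ a *$\phi$-selection* if $D=\operatorname{Dom}\partial f$ and
$$\|s(y)\|\le\phi(|\partial f|(y))\qquad\forall y\in D.$$
A selection of minimal norm is a $\phi$-selection for every $\phi$.

Fix $x_0\in\operatorname{dom}f$. For $x\in X$ and $m\ge2$, let $x_{m,i}$ be as in (1). For $Y=(y_1,\dots,y_{m-1})\in D^{m-1}$, put
$$S_m(x,Y):=\frac1m\Big\langle x-x_0,\sum_{i=1}^{m-1}s(y_i)\Big\rangle .$$
Let $\mathcal N_m(x,\varepsilon)$ be the set of those $Y\in D^{m-1}$ that satisfy
$$\|y_i-x_{m,i}\|\le\varepsilon\quad\text{and}\quad|\langle y_i-x_{m,i},s(y_j)\rangle|\le\varepsilon\qquad(i,j=1,\dots,m-1).\tag{2}$$
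Neither definition involves the values of $f$. Our main result is the following.

**Theorem 1** *Let $x_0\in\operatorname{dom}f$, and let $\varepsilon_m>0$ satisfy $\varepsilon_m\log m\to0$. Assume one of the following:*

(a) *$\operatorname{ri}\operatorname{dom}f\neq\emptyset$, and $s$ is any selection with $D\supseteq\operatorname{ri}\operatorname{dom}f$;*

(b) *$s$ is a $\phi$-selection for a growth function $\phi$ with*
$$\int_1^\infty\frac{dt}{\phi(t)}=+\infty.\tag{3}$$

*If $]x_0,x[\,\subseteq\operatorname{dom}f$, in particular if $x\in\operatorname{dom}f$, then the sets $\mathcal N_m(x,\varepsilon_m)$ are nonempty, and for every choice of $(y_{m,1},\dots,y_{m,m-1})\in\mathcal N_m(x,\varepsilon_m)$ one has*
$$f(x)=f(x_0)+\lim_{m\to\infty}\frac1m\Big\langle x-x_0,\sum_{i=1}^{m-1}s(y_{m,i})\Big\rangle.\tag{4}$$
*Moreover, with the convention $\inf\emptyset=+\infty$,*
$$f(x)=f(x_0)+\lim_{m\to\infty}\Big(\inf_{Y\in\mathcal N_m(x,\varepsilon_m)}S_m(x,Y)\Big)\qquad\forall x\in X.\tag{5}$$

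In the setting of (1), condition (a) holds and one may take $y_{m,i}=x_{m,i}$. The term $i=0$ of (1) tends to zero, so (4) contains (1).

The proof rests on three lemmas. The first modifies the telescoping argument of [6, 10]. Each grid point is compared with a point lying a fixed fraction of the way to an endpoint, instead of with its neighbor.

**Lemma 1** *Let $\eta_m>0$ satisfy $\eta_m\log m\to0$. There are positive integers $k_m$ with $k_m/m\to0$, and numbers $\lambda_m\to1$ and $\omega_m\to0$, such that the following holds for all large $m$. If $G:[0,1]\to\mathbb R\cup\{+\infty\}$ is convex and finite on $]0,1[$, and $a_i\in\partial_{\eta_m}G(i/m)$ for $i=1,\dots,m-1$, then*
$$\lambda_m\Big(G\big(1-\tfrac{k_m}m\big)-G(0)\Big)-\omega_m\le\frac1m\sum_{i=1}^{m-1}a_i\le\lambda_m\Big(G(1)-G\big(\tfrac{k_m}m\big)\Big)+\omega_m.\tag{6}$$

*Proof* Put
$$h_m:=\sum_{j=1}^{m-1}\frac1j,\qquad\omega_m:=\sqrt{\eta_mh_m},\qquad k_m:=2+\lfloor(m-1)\omega_m\rfloor,\qquad\theta:=\frac{k_m-1}{m-1}.$$
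Then $\omega_m\to0$ and $\omega_m<\theta\le\omega_m+1/(m-1)$. For large $m$ we have $\theta<1$, and we set $\lambda_m:=1/(1-\theta)$.

Let $t_i:=i/m$ and $\tau_i:=\theta+(1-\theta)t_i$. Then $\tau_1=k_m/m$, $\tau_m=1$, $\tau_i-t_i=\theta(m-i)/m$ and $\tau_{i+1}-\tau_i=(1-\theta)/m$. For $1\le i\le m-1$, the $\eta_m$-subgradient inequality and convexity give
$$a_i\le\frac{G(\tau_i)-G(t_i)+\eta_m}{\tau_i-t_i}\le\frac{G(\tau_{i+1})-G(\tau_i)}{\tau_{i+1}-\tau_i}+\frac{m\eta_m}{\theta(m-i)}.$$
Sum over $i$ and divide by $m$. Since $\eta_mh_m/\theta\le\omega_m$, this gives the second inequality in (6). The first follows by applying the second to $G(1-\cdot)$ and the numbers $-a_{m-i}$. □

**Lemma 2** *Let $s$ be any selection, $x_0\in\operatorname{dom}f$ and $x\in X$, and let $\varepsilon_m>0$ satisfy $\varepsilon_m\log m\to0$. If $Y_m\in\mathcal N_m(x,\varepsilon_m)$ for $m$ in an infinite set of integers, then $S_m(x,Y_m)\to f(x)-f(x_0)$ along that set.*

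*Proof* Write $Y_m=(y_1,\dots,y_{m-1})$, omitting the index $m$. For $t\in[0,1]$ define
$$\ell_j(t):=f(y_j)+\langle x_0+t(x-x_0)-y_j,s(y_j)\rangle,\qquad G_m(t):=\max_j\ell_j(t).$$
Then $G_m$ is finite and convex, $G_m(0)\le f(x_0)$ and $G_m(1)\le f(x)$. By (2),
$$\ell_j(i/m)=f(y_j)+\langle y_i-y_j,s(y_j)\rangle+\langle x_{m,i}-y_i,s(y_j)\rangle\le f(y_i)+\varepsilon_m,$$
and consequently
$$f(y_i)-\varepsilon_m\le\ell_i(i/m)\le G_m(i/m)\le f(y_i)+\varepsilon_m.$$
Thus the slope $\langle x-x_0,s(y_i)\rangle$ of $\ell_i$ belongs to $\partial_{2\varepsilon_m}G_m(i/m)$. Lemma 1, with $\eta_m=2\varepsilon_m$, yields for large $m$
$$\lambda_m\big(f(y_{m-k_m})-\varepsilon_m-f(x_0)\big)-\omega_m\le S_m(x,Y_m)\le\lambda_m\big(f(x)-f(y_{k_m})+\varepsilon_m\big)+\omega_m.$$
As $m\to\infty$ we have $y_{m-k_m}\to x$ and $y_{k_m}\to x_0$. The conclusion follows from lower semicontinuity, also when $f(x)=+\infty$. □

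It remains to find the nodes. It is well known that each $z\in\operatorname{dom}f$ can be approximated by points $y$ having *some* subgradient $y^*$ with $\langle y-z,y^*\rangle$ small; see [2] and [8, Fact 3.2]. Here the subgradient is prescribed, and several points must be treated at a common scale.

We use the Brøndsted–Rockafellar theorem [4] in the following form. If $g$ is l.s.c., proper and convex on $X$, $\eta,r>0$ and $g(w)\le\inf g+\eta$, then there are $y\in X$ and $y^*\in\partial g(y)$ with $\|y-w\|\le r$ and $\|y^*\|\le\eta/r$.

**Lemma 3** *Assume* (a) *or* (b). *Given $z_1,\dots,z_n\in\operatorname{dom}f$ and $\varepsilon>0$, there are $y_1,\dots,y_n\in D$ such that $\|y_i-z_i\|\le\varepsilon$ and $|\langle y_i-z_i,s(y_j)\rangle|\le\varepsilon$ for all $i,j$.*

*Proof* Assume (a). Take $\bar z\in\operatorname{ri}\operatorname{dom}f$, and let $\bar z+L$ be the closed affine hull of $\operatorname{dom}f$. Since $L$ is a Banach space, the restriction of $f$ to $\bar z+L$ is continuous at $\bar z$. Hence there are $\rho>0$ and $M\in\mathbb R$ such that $f(\bar z+b)\le M$ for all $b\in L$ with $\|b\|\le\rho$.

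For $0<r<1$ put $y_j:=(1-r)z_j+r\bar z$. For the same vectors $b$ we have $f(y_j+rb)\le(1-r)f(z_j)+rM$. Therefore $y_j\in\operatorname{ri}\operatorname{dom}f$, and
$$r\rho\,\|s(y_j)|_L\|\le(1-r)f(z_j)+rM-f(y_j).$$
By lower semicontinuity, $r\|s(y_j)|_L\|\to0$ as $r\to0$. Since $y_i-z_i=r(\bar z-z_i)$ and $\bar z-z_i\in L$, any sufficiently small $r$ will do.

Now assume (b). Let
$$\mu_i(r):=\inf\{f(y):\|y-z_i\|\le r\}.$$
This function is nonincreasing and at most $f(z_i)$. It is finite because $f$ has a continuous affine minorant.

Given $r>0$, choose $w$ with $\|w-z_i\|\le r$ and $f(w)\le\mu_i(r)+r$. Apply the Brøndsted–Rockafellar theorem to the sum of $f$ and the indicator function of the closed ball with center $z_i$ and radius $3r$, taking $\eta=\mu_i(r)-\mu_i(3r)+r$. The resulting point $y_i$ is interior to that ball, so the resulting subgradient belongs to $\partial f(y_i)$. Thus
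$$\|y_i-z_i\|\le2r,\qquad|\partial f|(y_i)\le1+\frac{\mu_i(r)-\mu_i(3r)}r.\tag{7}$$

Set $r_k:=3^{-k}$ and, for $k\ge1$,
$$\sigma_k:=1+\frac1{r_k}\sum_{i=1}^n\big(\mu_i(r_k)-\mu_i(r_{k-1})\big).$$
By telescoping, $\sum_kr_k\sigma_k<+\infty$. By (7), for each $k$ there are $y_1,\dots,y_n\in D$ with $\|y_i-z_i\|\le2r_k$ and $\|s(y_i)\|\le\phi(\sigma_k)$. It is therefore enough to prove that
$$\liminf_{k\to\infty}r_k\phi(\sigma_k)=0.$$

Suppose instead that $r_k\phi(\sigma_k)\ge c>0$ for all $k\ge k_0$. Then $\sigma_k\to+\infty$. Given $t\ge\sigma_{k_0}$, let $k>k_0$ be the first index with $\sigma_k>t$. Then $\sigma_{k-1}\le t$, so $1/\phi(t)\le r_{k-1}/c=3r_k/c$. Hence
$$\frac1{\phi(t)}\le\frac3c\sum_{k>k_0}r_k\mathbf 1_{[0,\sigma_k[}(t)\qquad\forall t\ge\sigma_{k_0}.$$
The integral of the right-hand side is at most $\frac3c\sum_kr_k\sigma_k<+\infty$, which contradicts (3). □

*Proof of Theorem 1* If $]x_0,x[\,\subseteq\operatorname{dom}f$, Lemma 3 with $z_i=x_{m,i}$ shows that $\mathcal N_m(x,\varepsilon_m)\ne\emptyset$, and Lemma 2 gives (4). Since (4) holds for every choice of nodes, (5) follows for $x\in\operatorname{dom}f$.

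Let $f(x)=+\infty$. If the infima in (5) did not tend to $+\infty$, there would be $Y_m\in\mathcal N_m(x,\varepsilon_m)$, for infinitely many $m$, with $S_m(x,Y_m)$ bounded above. This contradicts Lemma 2. □

For $x_0\in D$, Rockafellar's formula restricted to $s$ defines the function
$$R_s(x):=f(x_0)+\sup\Big\{\sum_{i=0}^{n-1}\langle y_{i+1}-y_i,s(y_i)\rangle+\langle x-y_n,s(y_n)\rangle\Big\}.$$
The supremum is over $n\ge0$ and $y_1,\dots,y_n\in D$, with $y_0=x_0$. The subgradient inequality gives
$$R_s(x)\le\sup_{y\in D}\{f(y)+\langle x-y,s(y)\rangle\}\le f(x).\tag{8}$$

**Corollary 1** *Assume* (a) *or* (b), *and let $x_0\in D$. Then $R_s=f$ on $\operatorname{dom}f$.*

*Proof* Let $x\in\operatorname{dom}f$ and $Y\in\mathcal N_m(x,m^{-2})$. Put $y_0:=x_0$ and $y_m:=x$. By (2), the sum $\sum_{i=0}^{m-1}\langle y_{i+1}-y_i,s(y_i)\rangle$ differs from $S_m(x,Y)$ by at most $\|y_1-x_0\|\,\|s(x_0)\|+2/m$, which tends to zero. Now use (4) and (8). □

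**Corollary 2** *Assume* (a) *or* (b). *If $g$ is l.s.c., proper and convex and $s(y)\in\partial g(y)$ for all $y\in D$, then $g-f$ is a finite constant on $\operatorname{dom}f$.*

*Proof* Take $x_0\in D$ and $x\in\operatorname{dom}f$. By Lemma 2 applied to $g$, the sums in (4) also converge to $g(x)-g(x_0)$. □

We now show that (3) is necessary. Call $(f,s,x)$ an *obstruction* if $f$ is l.s.c., proper and sublinear, $s$ is a selection defined on $\operatorname{Dom}\partial f$, and
$$\langle x,s(y)\rangle\le0<f(x)\qquad\forall y\in\operatorname{Dom}\partial f.$$
For a sublinear $f$ one has $f(0)=0$ and $f(y)=\langle y,s(y)\rangle$. Taking $x_0=0$ and using (8), we see that an obstruction satisfies
$$R_s(x)\le0<f(x)\qquad\text{and}\qquad S_m(x,Y)\le0\quad\text{for all }m\text{ and all }Y\in(\operatorname{Dom}\partial f)^{m-1}.$$
So Rockafellar's formula restricted to $s$ fails at $x$, and (4) fails however the nodes are chosen.

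All our obstructions come from one family of functions. An infinite dimensional Banach space contains a normalized basic sequence $(e_n)_{n\ge1}$, and its coordinate functionals are uniformly bounded [9, Section 1.a]. Extend them to $e_n^*\in X^*$ with $\|e_n^*\|\le K$. Let $P$ be the closed cone of convergent sums $\sum v_ne_n$ with all $v_n\ge0$. For positive numbers $c_n\uparrow+\infty$, define
$$f_c\Big(\sum_nv_ne_n\Big):=\sum_nc_nv_n\ \text{ on }P,\qquad f_c:=+\infty\ \text{ outside }P.$$
On $P$, this function is the supremum of its partial sums. It is thus l.s.c. and sublinear, and $\operatorname{cl}\operatorname{dom}f_c=P$.

**Lemma 4** *Let $y=\sum v_ne_n\in\operatorname{dom}f_c$. Then $y^*\in\partial f_c(y)$ if and only if $\langle e_n,y^*\rangle\le c_n$ for all $n$, with equality whenever $v_n>0$. Consequently, every nonzero $y\in\operatorname{Dom}\partial f_c$ has a largest index $N=N(y)$ with $v_N>0$, and $|\partial f_c|(y)\ge c_N$.*

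*Proof* For necessity, test the subgradient inequality at $y+e_n$ and at $y-v_ne_n$. Conversely, the stated conditions give $\langle\cdot,y^*\rangle\le f_c$, with equality at $y$. Finally, $\|y^*\|\ge c_n$ whenever $v_n>0$, and $c_n\to+\infty$. □

In all the examples built from $f_c$ we put $s(0):=0$.

**Theorem 2** *Let $X$ be infinite dimensional, and let $\phi$ be a growth function with $\int_1^\infty dt/\phi(t)<+\infty$. Then there is an obstruction $(f,s,x)$ on $X$ in which $s$ is a $\phi$-selection and $x\in\operatorname{dom}f$.*

*Proof* Since $2^{n-1}/\phi(2^n)\le\int_{2^{n-1}}^{2^n}dt/\phi(t)$, the series $\sum2^n/\phi(2^n)$ converges. Put $c_n:=2^{n+p}$ for $n\ge0$, with the integer $p$ so large that
$$\beta:=\sum_{n\ge0}\frac{c_n}{\phi(c_n)}\le\frac1{4K}.$$
Let $f:=f_c$ and $x:=\sum_{n\ge1}e_n/\phi(c_{n-1})$. This series converges absolutely, and $f(x)=2\beta\in\,]0,+\infty[$.

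For nonzero $y\in\operatorname{Dom}\partial f$ and $N=N(y)$, set
$$s(y):=\sum_{n=1}^Nc_ne_n^*-2\beta\,\phi(c_N)\,e_{N+1}^*.$$
By Lemma 4, $s(y)\in\partial f(y)$. Since $c_N\le\beta\phi(c_N)$,
$$\|s(y)\|\le K\big(2c_N+2\beta\phi(c_N)\big)\le4K\beta\,\phi(c_N)\le\phi(|\partial f|(y)).$$
Finally, $\langle x,s(y)\rangle\le f(x)-2\beta=0$. □

**Corollary 3** *The conclusion of Theorem 1 holds for all $f$ and all selections defined on $\operatorname{Dom}\partial f$ if and only if $X$ is finite dimensional. If $X$ is infinite dimensional and $\phi$ is a growth function, it holds for all $f$ and all $\phi$-selections if and only if* (3) *holds.*

*Proof* In finite dimensions (a) is automatic. The rest follows from Theorems 1 and 2, taking $\phi(t)=t+t^2$ for the first assertion. □

For example, in infinite dimensions the growth $\phi(t)=C(1+t)\log^\alpha(e+t)$, with $C\ge1$ and $\alpha\ge0$, is allowed exactly when $\alpha\le1$.

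## 3 Integration up to the Closure of the Domain

Formula (5) is valid on the whole space, but outside $\operatorname{dom}f$ its value $+\infty$ may come from an empty set of nodes. In (1), by contrast, actual sums diverge at every point of $\operatorname{cl}\operatorname{dom}f\setminus\operatorname{dom}f$. In Hilbert spaces this stronger property has its own threshold.

In Theorems 3 and 4, $X$ is a Hilbert space identified with its dual, and
$$\phi(t)=t+\psi(t),\qquad\psi:[0,+\infty[\,\to[0,+\infty[\ \text{ nondecreasing}.$$
The relevant condition is
$$\int_1^\infty\frac{\psi(t)}{t^2}\,dt<+\infty,\qquad\text{or equivalently}\qquad\sum_{k\ge1}2^{-k}\psi(2^k)<+\infty.\tag{9}$$
It implies $\psi(t)/t\to0$, and hence (3). For $z\in X$ and $\delta>0$, put
$$V(z,\delta):=\{y\in\operatorname{Dom}\partial f:\ \|y-z\|\le\delta,\ \langle z-y,s(y)\rangle\ge0\}.$$

**Theorem 3** *Let $X$ be a Hilbert space, assume* (9), *and let $s$ be a $\phi$-selection.*

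(i) *$V(z,\delta)\ne\emptyset$ for all $z\in\operatorname{cl}\operatorname{dom}f$ and $\delta>0$.*

(ii) *Let $x_0\in\operatorname{dom}f$ and $x\in\operatorname{cl}\operatorname{dom}f$. There are $\delta_m>0$, depending on $f$, $x_0$ and $x$, such that* (4) *holds for every choice of $y_{m,i}\in V(x_{m,i},\delta_m)$.*

(iii) *If $x_0\in\operatorname{Dom}\partial f$, then $R_s=f$ on $\operatorname{cl}\operatorname{dom}f$.*

*Proof* (i) If $z\in\operatorname{Dom}\partial f$, then $z\in V(z,\delta)$. Assume that $z\notin\operatorname{Dom}\partial f$.

We use the subgradient flow starting at $z$ [3, Théorèmes 3.1 and 3.2]. It is a continuous curve $y:[0,+\infty[\,\to X$ with $y(0)=z$ and $y(t)\in\operatorname{Dom}\partial f$ for $t>0$. Let $u(t)$ be the element of minimal norm of $\partial f(y(t))$, and let $\sigma(t):=\|u(t)\|$. Then $\sigma$ is nonincreasing, $y$ and $f\circ y$ are locally Lipschitz on $]0,+\infty[$, and almost everywhere
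$$y'=-u,\qquad(f\circ y)'=-\sigma^2.$$
We have $\sigma(t)\to+\infty$ as $t\downarrow0$, since otherwise a weak cluster point of $u(t)$ would belong to $\partial f(z)$.

Put $\rho(t):=\|y(t)-z\|$, which is positive for $t>0$. For almost every $\tau\in\,]0,t[$,
$$\frac d{d\tau}\,\frac12\|y(\tau)-y(t)\|^2=\langle y(t)-y(\tau),u(\tau)\rangle\le f(y(t))-f(y(\tau))=-\int_\tau^t\sigma^2.$$
Integration gives the standard energy estimate
$$\int_0^t2\tau\,\sigma(\tau)^2\,d\tau\le\rho(t)^2.\tag{10}$$

Write $s(y(t))=u(t)+w(t)$. As $u(t)$ is the projection of $0$ onto $\partial f(y(t))$, we have $\langle w(t),u(t)\rangle\ge0$. Hence $\|w(t)\|^2\le\|s(y(t))\|^2-\sigma(t)^2$, and so
$$\|w(t)\|\le\chi(\sigma(t)),\qquad\text{where }\ \chi(r):=\sqrt{2r\psi(r)+\psi(r)^2}.$$
The function $\chi$ is nondecreasing, and (9) gives $\sum_k4^{-k}\chi(2^{k+1})^2<+\infty$. Fix $p$ such that
$$\sum_{k\ge p}4^{-k}\chi(2^{k+1})^2\le\frac12.$$
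Then fix $t>0$ so small that $\sigma(t)>2^p$ and $\rho\le\delta$ on $[0,t]$.

Suppose that $V(z,\delta)=\emptyset$. Then $\langle z-y,u+w\rangle<0$ on $]0,t]$. Almost everywhere on that interval,
$$\rho\rho'=\langle z-y,u\rangle\le-\langle z-y,w\rangle\le\rho\,\chi(\sigma).$$
Since $\rho(0)=0$, it follows that $\rho(t)\le\int_0^t\chi(\sigma(\tau))\,d\tau$.

For $k\ge p$, the set $\{\tau\in\,]0,t]:\sigma(\tau)>2^k\}$ is an interval with left endpoint $0$. Let $T_k$ be its length. Each $\tau\in\,]0,t]$ satisfies $2^k<\sigma(\tau)\le2^{k+1}$ for some $k\ge p$, so
$$\rho(t)\le\sum_{k\ge p}\chi(2^{k+1})\,T_k.$$
On the other hand, by (10),
$$\sum_{k\ge p}4^kT_k^2=\int_0^t2\tau\sum_{k\ge p,\ 2^k<\sigma(\tau)}4^k\,d\tau\le\frac43\int_0^t2\tau\,\sigma(\tau)^2\,d\tau\le\frac43\rho(t)^2.$$
The Cauchy–Schwarz inequality now gives $\rho(t)^2\le\frac12\cdot\frac43\,\rho(t)^2$. This is impossible, since $\rho(t)>0$.

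(ii) If $y\in V(z,\delta)$, then
$$f(v)\ge f(y)+\langle v-z,s(y)\rangle\qquad\forall v\in X.\tag{11}$$
Write $Y_m=(y_{m,1},\dots,y_{m,m-1})$.

Suppose first that $]x_0,x[\,\subseteq\operatorname{dom}f$. Choose $\delta_m$ so that $f(y)\ge f(x_{m,i})-m^{-2}$ whenever $\|y-x_{m,i}\|\le\delta_m$ and $1\le i\le m-1$. Apply (11) with $z=x_{m,i}$ and $v=x_{m,i\pm1}$, and sum over $i$ as in [10]. This gives
$$f(x_{m,m-1})-f(x_0)-\frac1m\le S_m(x,Y_m)\le f(x)-f(x_{m,1})+\frac1m.$$
Lower semicontinuity yields (4).

Otherwise, by convexity, $f(x)=+\infty$ and $f(x_{m,m-1})=+\infty$ for all large $m$. Taking $v=x_0$ in (11), we obtain
$$S_m(x,Y_m)\ge\sum_{i=1}^{m-1}\frac{f(y_{m,i})-f(x_0)}i.$$
Fix such an $m$ and let the nodes tend to the points $x_{m,i}$. By lower semicontinuity, every term on the right stays bounded below and the last one tends to $+\infty$. We can thus choose $\delta_m$ so that $S_m(x,Y_m)\ge m$ for every choice of nodes, and (4) follows.

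(iii) Let $x\in\operatorname{cl}\operatorname{dom}f$ and $y\in V(x,\delta)$. Appending $y$ to a chain and using Corollary 1, we get
$$R_s(x)\ge R_s(y)+\langle x-y,s(y)\rangle\ge f(y).$$
Letting $\delta\to0$ gives $R_s(x)\ge f(x)$, and (8) gives equality. □

**Theorem 4** *Let $X$ be an infinite dimensional Hilbert space, and suppose that* (9) *fails. Then there is an obstruction $(f,s,x)$ in which $s$ is a $\phi$-selection, $x\in\operatorname{cl}\operatorname{dom}f$ and $f(x)=+\infty$.*

*Proof* Take $(e_n)$ orthonormal, $c_n:=2^n$ and $f:=f_c$. The numbers $\gamma_n:=\min\{\psi(2^n),2^n\}$ are nondecreasing, and $\sum2^{-n}\gamma_n=+\infty$. Define $r_0:=1$ and, for $n\ge1$,
$$r_n:=r_{n-1}\Big(1+\frac{2^{-n}\gamma_n}{16}\Big)^{-1/2},\qquad\xi_n:=\sqrt{r_{n-1}^2-r_n^2},\qquad d_n:=r_n\sqrt{2^n\gamma_n}.$$
Then $r_n\to0$. Hence $x:=\sum\xi_ne_n$ belongs to $P$, and $\sum_{n>N}\xi_n^2=r_N^2$.

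The definitions give $c_n\xi_n=d_n/4$. Since $r_{n-1}^2\le\frac{17}{16}r_n^2$, we also have $d_{n-1}\le\sqrt{17/32}\,d_n\le\frac34d_n$ for $n\ge2$. Therefore
$$\sum_{n=1}^Nc_n\xi_n\le d_N.\tag{12}$$
The sequence $(d_n)$ is nondecreasing and eventually positive, so $f(x)=+\infty$.

Let $y=\sum v_ne_n\in\operatorname{Dom}\partial f$ be nonzero, $N=N(y)$, and $u:=\sum_{v_n>0}c_ne_n$. By Lemma 4, $|\partial f|(y)=\|u\|\ge2^N$, and
$$s(y):=u-\frac{\sqrt{2^N\gamma_N}}{r_N}\sum_{n>N}\xi_ne_n$$
belongs to $\partial f(y)$. Moreover,
$$\|s(y)\|^2=\|u\|^2+2^N\gamma_N\le\|u\|^2+\|u\|\,\psi(\|u\|)\le\phi(\|u\|)^2.$$
Finally, (12) gives $\langle x,s(y)\rangle\le d_N-r_N\sqrt{2^N\gamma_N}=0$. □

Thus, in an infinite dimensional Hilbert space, the bound $\|s(y)\|\le C|\partial f|(y)$ with $C>1$ is always sufficient on $\operatorname{dom}f$, but is not sufficient on its closure. Theorem 3 also depends on the Hilbert norm itself, even for selections of minimal norm.

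**Proposition 1** *Every infinite dimensional Banach space has an equivalent norm for which there is an obstruction $(f,s,x)$ with $s$ of minimal norm, $x\in\operatorname{cl}\operatorname{dom}f$ and $f(x)=+\infty$.*

*Proof* Take $c_n:=4^n$, $f:=f_c$ and $x:=\sum(3/4)^ne_n$, so that $f(x)=+\infty$. For nonzero $y\in\operatorname{Dom}\partial f$ and $N=N(y)$, set
$$s(y):=\sum_{n=1}^N4^ne_n^*-4^N(e_{N+1}^*+e_{N+2}^*+e_{N+3}^*).$$
Then $s(y)\in\partial f(y)$, $\|s(y)\|\le5K4^N$, and $\langle x,s(y)\rangle\le3^N\big(\frac32-\frac{111}{64}\big)<0$.

The formula
$$\|y^*\|':=\max\Big\{\frac{\|y^*\|}{5K},\ \sup_n|\langle e_n,y^*\rangle|\Big\}$$
defines an equivalent weak* l.s.c. norm on $X^*$, which is therefore dual to an equivalent norm on $X$. We have $\|s(y)\|'=4^N$, while Lemma 4 gives $\|y^*\|'\ge4^N$ for every $y^*\in\partial f(y)$. □

## 4 Integration of ε-Subdifferentials with Optimal Tolerance

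Lemma 1 also improves [10, Theorem 3], where it is assumed that $x_0\in\operatorname{Dom}\partial f$, $x\in\operatorname{dom}f$ and $m\varepsilon_m\to0$.

**Theorem 5** *Let $f$ be a l.s.c. proper convex function on a real locally convex space. Let $x_0\in\operatorname{dom}f$, and let $x$ satisfy $]x_0,x[\,\subseteq\operatorname{dom}f$. If $\varepsilon_m>0$ and $\varepsilon_m\log m\to0$, then for every choice of $x_{m,i}^*\in\partial_{\varepsilon_m}f(x_{m,i})$ one has*
$$f(x)=f(x_0)+\lim_{m\to\infty}\frac1m\Big\langle x-x_0,\sum_{i=1}^{m-1}x_{m,i}^*\Big\rangle.\tag{13}$$

*Proof* Apply Lemma 1 with $\eta_m=\varepsilon_m$, $G(t)=f(x_0+t(x-x_0))$ and $a_i=\langle x-x_0,x_{m,i}^*\rangle$. Then use the lower semicontinuity of $G$ at $0$ and at $1$ in (6). □

**Proposition 2** *Let $\varepsilon_m>0$, and suppose that $\varepsilon_m\log m$ does not tend to zero. Then* (13) *can fail on $\mathbb R$. Likewise,* (4) *can fail in a Hilbert space, with $x\in\operatorname{dom}f$, the selection of minimal norm, and nodes in $\mathcal N_m(x,\varepsilon_m)$.*

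*Proof* With $h_m=\sum_{j=1}^{m-1}1/j$, the sequence $\varepsilon_mh_m$ does not tend to zero.

For the first assertion, let $f$ be the indicator function of $[0,1]$, $x_0=0$ and $x=1$. Then $x_{m,i}^*:=\varepsilon_m/(1-i/m)$ belongs to $\partial_{\varepsilon_m}f(i/m)$. The expression under the limit in (13) equals $\varepsilon_mh_m$, whereas $f(x)=f(x_0)$.

For the second, let $I:=\{(m,i):1\le i<m\}$, and let $X$ be the Hilbert space $\mathbb R\times\ell^2(I)$. Denote the unit vectors of $\ell^2(I)$ by $e_{m,i}$. Put
$$\ell_{m,i}(t,v):=v_{m,i}-\frac{\varepsilon_m(1-t)}{2(1-i/m)},\qquad f:=\max\Big\{0,\sup_{(m,i)\in I}\ell_{m,i}\Big\}.$$
Take $x_0=(0,0)$ and $x=(1,0)$, so that $f(x_0)=f(x)=0$.

At $y_{m,i}:=(i/m,\varepsilon_me_{m,i})$ we have $\ell_{m,i}=\varepsilon_m/2$. For $t\le1$, each of the other affine functions is at most $\|v-\varepsilon_me_{m,i}\|$. Hence $f=\ell_{m,i}$ near $y_{m,i}$, and the only subgradient at that point is
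$$s(y_{m,i})=\Big(\frac{\varepsilon_m}{2(1-i/m)},\ e_{m,i}\Big).$$
These nodes satisfy (2) with $\varepsilon=\varepsilon_m$, and the expression under the limit in (4) equals $\varepsilon_mh_m/2$. □

## References

1. Benoist, J., Daniilidis, A.: Subdifferential representation of convex functions: refinements and applications. J. Convex Anal. **12**, 255–265 (2005)
2. Borwein, J.M.: A note on ε-subgradients and maximal monotonicity. Pac. J. Math. **103**, 307–314 (1982)
3. Brezis, H.: Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert. North-Holland, Amsterdam (1973)
4. Brøndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. Proc. Am. Math. Soc. **16**, 605–611 (1965)
5. Ivanov, M., Zlateva, N.: A new proof of the integrability of the subdifferential of a convex function on a Banach space. Proc. Am. Math. Soc. **136**, 1787–1793 (2008)
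6. Kocourek, P.: An elementary new proof of the determination of a convex function by its subdifferential. Optimization **59**, 1231–1233 (2010)
7. Konstantinov, M., Zlateva, N.: Epsilon subdifferential method and integrability. J. Convex Anal. **29**, 571–582 (2022)
8. Lassonde, M.: Links between functions and subdifferentials. arXiv:1802.06303 (2018)
9. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces I. Springer-Verlag, Berlin (1977)
10. Martínez-Legaz, J.E.: Integration of Fenchel subdifferentials revisited. Vietnam J. Math. **42**, 533–542 (2014)
11. Nguyen, B.T., Khanh, P.D.: Faces and support functions for the values of maximal monotone operators. arXiv:1911.04892 (2019)
12. Pérez-Aros, P., Salas, D., Vilches, E.: Determination of convex functions via subgradients of minimal norm. Math. Program. **190**, 561–583 (2021)
13. Rockafellar, R.T.: Characterization of the subdifferentials of convex functions. Pac. J. Math. **17**, 497–510 (1966)
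14. Rockafellar, R.T.: On the maximal monotonicity of subdifferential mappings. Pac. J. Math. **33**, 209–216 (1970)
15. Thibault, L., Zagrodny, D.: Determining functions by slopes. Commun. Contemp. Math. **25**, 2250014 (2023)
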